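\documentclass[11pt, letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amssymb, amsthm, bm, cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]

\newcommand{\head}[1]{\vspace{3mm}\noindent{\bf #1}}
\newcommand{\step}[1]{\vspace{1mm}\underline{\em Step #1.}}
\def\join{\mathit{Join}}
\def\tO{\tilde{O}}
\def\E{\mathop{\mathbf{E}}\nolimits}
\def\F{\mathcal{F}}
\def\fl{\mathrm{fl}}

\title{Parallel Acyclic Joins with Projections\\ and the Price of Duplicate Elimination}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal load of an acyclic join in the massively parallel computation (MPC) model is known when every attribute is returned. We determine it, up to polylogarithmic factors, for an acyclic join followed by an arbitrary projection. Let $m$ be the input size and $p$ the number of machines, where $p \le m^{c_0}$ for a constant $c_0 > 0$ depending on the query. If several machines may report the same answer, the optimal constant-round load is $\tilde\Theta(m/p^{1/\alpha})$. If every answer must be reported exactly once, it is $\tilde\Theta(m/p^{1/\lambda})$. Both exponents come from one hypergraph structure, which we call a {\em grounded set}. The exponent $\lambda$ can be infinite: in the above range of $p$, listing without duplicates the pairs connected by a path of three tuples forces some machine to receive $\Omega(m/\log^3 m)$ words. The lower bounds hold for randomized algorithms with arbitrary messages and unlimited local computation.
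\end{abstract}

\noindent {\bf Keywords:} Conjunctive Queries, Projections, Duplicate Elimination, MPC, Lower Bounds.

\section{Introduction} \label{sec:intro}

Research on massively parallel joins asks how the shape of a query dictates the communication needed to answer it. For acyclic joins, the answer is known. Hu \cite{h21} showed that the edge cover number determines the worst-case load, and Tao \cite{t22} explained her result through canonical edge covers, which survive the deletion of attributes and of subsumed relations.

These results concern joins that return all their attributes, whereas a typical query keeps only a few. This paper studies acyclic joins with an arbitrary projection. A projection can help, because one join result is enough to establish an answer. It also creates a new task, because different machines may establish the same answer and must then agree on who reports it. We measure both effects for every acyclic query, up to polylogarithmic factors, when the number of machines is at most a small power of the input size. The second effect is severe. For some queries with three binary relations, finding the answers parallelizes well, but reporting each of them once admits at most a polylogarithmic reduction in load.

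\subsection{Problem Definition} \label{sec:prob}

\noindent{\bf Queries.} Let $G = (V,E)$ be a hypergraph, whose vertices are called {\em attributes}; each attribute lies in some hyperedge. An input $Q$ provides a relation $R(e)$, i.e., a set of tuples over $e$, for each $e \in E$. We write $\bm{u}[U]$ for the projection of a tuple $\bm{u}$ on $U$, and $R[U]$ for that of a relation $R$. The join $\join(Q)$ consists of the tuples $\bm{u}$ over $V$ with $\bm{u}[e] \in R(e)$ for all $e$. A relation over $\emptyset$ either is empty or holds the empty tuple.

A {\em query} is a pair $(G,Y)$, where $Y \subseteq V$ is a non-empty set of {\em output attributes}. Its {\em answers} are the tuples of $\join(Q)[Y]$. A tuple $\bm{u} \in \join(Q)$ is a {\em witness} of the answer $\bm{u}[Y]$. The query is {\em acyclic} if $G$ has a {\em hyperedge tree}: a tree on $E$ in which the nodes containing any given attribute are connected.

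\head{Computation Model.} An input of at most $m$ tuples is spread evenly over $p$ machines. They run for a constant number of rounds, each consisting of local computation and an exchange of messages. The {\em load} is the maximum number of words that a machine receives in a round, where the initial share counts as received. At the end, each machine {\em reports} a set of tuples at no cost. The union of these sets must be the set of answers. This is the convention of \cite{t22}. An algorithm is {\em duplicate-free} if, in addition, the sets are disjoint.

\head{Math Conventions.} The query has constant size, a word has $\Theta(\log m)$ bits, and a value takes $O(1)$ words. The notations $\tO$ and $\tilde\Theta$ hide factors polylogarithmic in $m$. Our algorithms are always correct, and meet their load bounds with probability at least $1 - 1/m$. Our lower bounds apply to any algorithm that, on every input of size at most $m$, {\em succeeds} with probability at least $2/3$. Success means respecting the load bound and reporting correctly (without duplicates, if so required). We write $[k] = \{1,\dots,k\}$ and $p^{1/\infty} = 1$.

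\subsection{Previous Results} \label{sec:prev}

\noindent{\bf Joins without Projection.} Suppose $Y = V$, and let $\rho$ be the fractional edge covering number of $G$. Koutris, Beame, and Suciu \cite{kbs16} proved a load lower bound of $\Omega(m/p^{1/\rho})$ by counting the results that one machine can produce. It is attained on acyclic joins \cite{h21,t22,ht24}, but not on all joins \cite{h21,ht24}. Frisk, Fan, and Koutris \cite{ffk26} achieved load $\tO(m/p^{1/\kappa})$ for every join, where $\kappa$ is a parameter recalled below. They also showed that $\kappa = \rho$ for acyclic joins.

\head{Joins with Projection.} For the {\em free-connex} acyclic queries of Bagan, Durand, and Grandjean \cite{bdg07}, Hu and Yi \cite{hy19} remove all non-output attributes with load $O(m/p)$, which leaves an ordinary acyclic join. In \cite{hy20}, they gave algorithms for sparse matrix multiplication and for tree-shaped join-aggregate queries with arbitrary output attributes. Their loads depend on the output size, and their matrix multiplication algorithm is optimal among semiring algorithms. A semiring lower bound does not settle our problem: an algorithm for a projection may ignore most witnesses, and may encode its messages in any way. We know of no earlier characterization of the load of all acyclic queries for unrestricted algorithms, under either reporting convention.

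\subsection{Our Contributions} \label{sec:ours}

\noindent{\bf Grounded Sets.} For $S \subseteq V$, let $G[S]$ be the hypergraph on $S$ whose hyperedges are the maximal sets among $\{e \cap S \mid e \in E\}$. Two attributes are {\em adjacent} if they share a hyperedge; paths and components refer to this adjacency. A set of attributes, possibly empty, is {\em guarded} if it is contained in a hyperedge.

\begin{center}\fbox{\begin{minipage}{0.9\linewidth}
A set $S \subseteq V$ is {\em grounded} if, for every guarded set $C$, every component of $S \setminus C$ contains an output attribute.
\end{minipage}}\end{center}

For $X \subseteq S$, let $\tau(S,X)$ be the least total weight that can be placed on the attributes of $X$, in non-negative amounts, so that every hyperedge of $G[S]$ receives weight at least 1. If some hyperedge misses $X$, then $\tau(S,X) = \infty$. With $S$ ranging over non-empty sets, define
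\[
 \alpha = \max_{S \text{ grounded}} \tau(S,S), \qquad\qquad
 \lambda = \max_{S \text{ grounded}} \tau(S,S \cap Y).
\]
The parameter of \cite{ffk26} is $\kappa = \max_S \tau(S,S)$. Hence $1 \le \alpha \le \min\{\kappa,\lambda\}$. If $Y = V$, every set is grounded and the three parameters coincide.

\head{Our Results.} The three theorems below match on every acyclic query, up to polylogarithmic factors, whenever $p \le m^{c_0}$.

\begin{theorem} \label{thm:upper}
Let $p \le m^{1-\epsilon}$ for a constant $\epsilon > 0$. Every acyclic query can be answered with load $\tO(m/p^{1/\alpha})$, and by a duplicate-free algorithm with load $\tO(m/p^{1/\lambda})$. Every query, acyclic or not, has a duplicate-free algorithm with load $\tO(m/p^{1/\max\{\lambda,\kappa\}})$.
\end{theorem}

\begin{theorem} \label{thm:alpha}
For every query there is a constant $c_0 > 0$ such that, if $p \le m^{c_0}$, every algorithm has load $\Omega(m/p^{1/\alpha})$.
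\end{theorem}

\begin{theorem} \label{thm:lambda}
For every query there is a constant $c_0 > 0$ such that, if $p \le m^{c_0}$, every duplicate-free algorithm has load $\Omega(m/(p^{1/\lambda} \log^3 m))$.
\end{theorem}

Thus, in this range of $p$, a query has a duplicate-free algorithm with load $\tO(m/p^{\Omega(1)})$ if and only if $\lambda < \infty$. For acyclic queries, the condition is easy to recognize. A {\em free path} \cite{bdg07} is a chordless path that has output attributes at its two ends and non-output attributes in between. Call it {\em long} if it has at least two non-output attributes.

\begin{corollary} \label{cor:dichotomy}
Consider an acyclic query and $p \le m^{c_0}$. If the query has no long free path, it has a duplicate-free algorithm with load $\tO(m/p^{1/|Y|})$. Otherwise, every duplicate-free algorithm has load $\Omega(m/\log^3 m)$.
\end{corollary}

\begin{example} \label{ex:line}
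Let $G$ be the path with hyperedges $\{x_0,x_1\}, \dots, \{x_{\ell-1},x_\ell\}$. If $Y = \{x_0,x_\ell\}$, the grounded sets are $V$ and the subsets of $Y$. Hence $\alpha = \max\{2,\lceil \ell/2 \rceil\}$ for $\ell \ge 2$. This grows with $\ell$, although there are never more than $m^2$ answers. Some values are:
\begin{center}
\begin{tabular}{c|c|ccc}
$\ell$ & $Y$ & $\rho$ & $\alpha$ & $\lambda$ \\ \hline
2 & $x_0,x_2$ & 2 & 2 & 2 \\
3 & $x_0,x_3$ & 2 & 2 & $\infty$ \\
4 & $x_0,x_4$ & 3 & 2 & $\infty$ \\
5 & $x_0,x_2,x_3,x_5$ & 3 & 3 & 4
\end{tabular}
\end{center}
In the third row, the projection is cheaper than the join. In the last row, removing duplicates costs a polynomial factor, but a speedup remains. \qed
\end{example}

We leave two matters open: the optimal load for $p$ beyond $m^{c_0}$, and the exact exponent of a cyclic query when $\kappa$ exceeds $\alpha$ (or $\lambda$, in the duplicate-free case).

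\head{Our Techniques.} As in \cite{h21,t22}, the algorithm alternates between fixing heavy values and cleaning the residual query. As in \cite{ffk26}, it raises HyperCube shares \cite{au11,bks14} along a vertex cover until skew stops it. Our addition is to shrink the query to a grounded set before each such step. Hashing only on output attributes then prevents duplicates.

The main work lies in the lower bounds. A reported answer reveals only that {\em some} witness exists, so it does not identify any tuple known to the machine. We apply the density-restoring partition of \cite{glmwz16,gpw17} (see also \cite{cdgs18}), which lets us treat a machine as knowing a small set of tuples and almost nothing else. For Theorem~\ref{thm:alpha}, we thin out a relation built from flags of subspaces until its tuples become unique witnesses, and show that they remain hard to cover. For Theorem~\ref{thm:lambda}, we give each answer $\Theta(\log p)$ potential witnesses, scattered over the input. A machine that knows one witness and little about the others would also report the answer when many others exist, and then so would other machines. To avoid this, a machine must know a constant fraction of the potential witnesses, which the scattering makes expensive.

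\section{Grounded Sets in Acyclic Hypergraphs} \label{sec:grounded}

Following \cite{t22}, a hypergraph is {\em clean} if no hyperedge is contained in another, and an attribute is {\em exclusive} if it lies in only one hyperedge. Each $G[S]$ is clean. It is acyclic whenever $G$ is, because deleting attributes and subsumed hyperedges preserves acyclicity. Whether $S$ is grounded depends only on $G[S]$ and $Y \cap S$.

\begin{lemma} \label{lmm:exclusive}
If $G$ is acyclic and $S$ is not grounded, then $G[S]$ has an exclusive non-output attribute.
\end{lemma}

\begin{lemma} \label{lmm:path}
An acyclic query has $\lambda = \infty$ if and only if it has a long free path.
\end{lemma}

Proofs omitted from the main text are given in the appendix. A finite $\lambda$ is at most $|Y|$, so Corollary~\ref{cor:dichotomy} follows from Lemma~\ref{lmm:path} and Theorems~\ref{thm:upper} and \ref{thm:lambda}.

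\section{An MPC Algorithm} \label{sec:alg}

Let $\beta$ be the exponent sought in Theorem~\ref{thm:upper}, namely $\alpha$, $\lambda$, or $\max\{\lambda,\kappa\}$. If $\beta = \infty$, send the input to one machine. Otherwise, set $L = m/p^{1/\beta} \ge m^\epsilon$.

The algorithm is recursive. A call receives relations on an attribute set $S \subseteq V$, with output attributes $Y \cap S$, and a number $n \ge L$ that bounds the size of each relation. Initially, $S = V$ and $n = m$. The call first absorbs each subsumed relation into a relation that subsumes it, by a semi-join. The hypergraph is then $G[S]$. If $S = \emptyset$, one machine reports the remaining relation.

\subsection{When $S$ Is Not Grounded} \label{sec:alg-reduce}

If $G$ is acyclic, take the attribute given by Lemma~\ref{lmm:exclusive}, project it out of its relation, and recurse.

If $G$ is cyclic, take a hyperedge $e$ of $G[S]$, a set $C \subseteq e$, and a component $K$ of $S \setminus C$ without output attributes. Every hyperedge meeting $K$ lies in $K \cup C$. Join the relations of those hyperedges with $R(e)[C]$. After cleaning, this join has hypergraph $G[K \cup C]$. We compute it by running our algorithm with all of $K \cup C$ as output attributes; such a run never enters the present subsection. Project the result on $C$ and remove duplicates by sorting. This gives a relation of size at most $n$, which replaces the relations meeting $K$. The answers do not change, and we recurse on $S \setminus K$.

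\subsection{When $S$ Is Grounded} \label{sec:alg-split}

Let $c$ be a weighting that attains $\tau(S,S)$, or $\tau(S,S \cap Y)$ in the duplicate-free case. Let $X$ be its support, and write $c(U) = \sum_{x \in U} c(x)$. Note that $c(X) \le \beta$. Let $T$ be the largest power of 2 not exceeding $n/L$.

\step{1} For $\bm{u} \in R(e)$ and $U \subseteq e \cap X$, let $\deg(\bm{u},U)$ count the tuples of $R(e)$ that agree with $\bm{u}$ on $U$. The {\em level} of $\bm{u}$ is the largest $t \in \{1,2,4,\dots,T\}$ such that
\begin{equation} \label{eqn:level}
 \deg(\bm{u},U) \le n/t^{c(U)} \quad \text{for all } U \subseteq e \cap X.
\end{equation}
If $t = T$, give $\bm{u}$ the {\em label} $(T,\emptyset)$. Otherwise, give it the label $(t,U)$, where $U$ is the first set, in a fixed order, with $\deg(\bm{u},U) > n/(2t)^{c(U)}$. This $U$ is non-empty.

\step{2} A {\em configuration} selects one label for each relation and keeps only the tuples with that label. All configurations are processed in parallel. In a configuration, let $(t,U)$ be a selected label with the smallest $t$. Let $\mathcal{H}$ be the projection on $U$ of the tuples kept in the relation that selected it.

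\step{3} For each $x \in X \setminus U$, assign every value of $x$ independently and uniformly to one of $\lceil t^{c(x)} \rceil$ buckets. A {\em cell} is a tuple $\bm{v} \in \mathcal{H}$ together with one bucket for each $x \in X \setminus U$. From every relation, the cell receives the kept tuples that agree with $\bm{v}$ and fall in its buckets.

\step{4} If $t = T$, solve each cell on one machine. Otherwise, delete the attributes of $U$, which are constant within a cell, and solve each cell recursively on its own machines. Extend its answers with $\bm{v}[U \cap Y]$.

\section{Analysis of the Algorithm} \label{sec:analysis}

This section proves Theorem~\ref{thm:upper}.

\head{Correctness.} Every join result appears in exactly one cell of one configuration, and that cell is determined by the result's projection on $X$. Hence the cells together produce exactly the answers. In the duplicate-free case, $X \subseteq Y$. All witnesses of an answer then lie in the same cell, and by induction the answer is reported once.

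\head{Number and Size of Cells.} There are $\tO(1)$ configurations. The definition of a label gives $|\mathcal{H}| \le (2t)^{c(U)}$, so a configuration has $O(t^{c(X)}) = O(t^\beta)$ cells.

We claim that, with high probability, each cell receives $\tO(n/t)$ tuples. Fix a hyperedge $e$. For $X' \subseteq (e \cap X) \setminus U$ and $U' \subseteq (e \cap X) \setminus X'$, we show by induction on $|X'|$ that the number of kept tuples with prescribed buckets on $X'$ and prescribed values on $U'$ is
\begin{equation} \label{eqn:cell}
 O(\log^{|X'|} m) \cdot n/t^{c(X' \cup U')}.
\end{equation}
For $X' = \emptyset$, this is \eqref{eqn:level}, because every kept tuple has level at least $t$. Otherwise, pick $x \in X'$ and consider the tuples that meet all prescriptions except the one on $x$. By induction, there is a $\Lambda = O(\log^{|X'|-1} m) \cdot n/t^{c(X' \cup U')}$ such that they number at most $\Lambda t^{c(x)}$, and at most $\Lambda$ of them share a value of $x$. By Chernoff's bound, each bucket of $x$ gets $O(\Lambda \log m)$ of them, except with probability $m^{-a}$ for any desired constant $a$. A union bound over the polynomially many prescriptions proves \eqref{eqn:cell}. Taking $X' = (e \cap X) \setminus U$ and $U' = e \cap U$ proves the claim, since $c(e) \ge 1$.

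\head{Load.} We use the following primitives \cite{g99,hyt19,hy19}. On $p' \le m^{O(1)}$ machines, and for $L \ge m^\epsilon$, sorting, prefix sums, counting by key, semi-joins, and binary joins take $O(1)$ rounds and load $O(L)$, provided that their input and output have size $O(p'L)$.

We show by induction on $|S|$ that a call needs $\tO((n/L)^\beta)$ machines and load $\tO(L)$. Since $\beta \ge 1$, the primitives handle cleaning, projection, labeling, and bucket assignment. Filling the cells is a binary join between each relation and the list of cells. Its output has size $\tO(t^{\beta-1} n) = \tO(L (n/L)^\beta)$. If $t = T$, a cell fits on one machine. Otherwise, by induction, the cells of a configuration need
\[
 O(t^\beta) \cdot \tO\big( (n/(tL))^\beta \big) = \tO\big( (n/L)^\beta \big)
\]
machines in total.

For the cyclic case of Section~\ref{sec:alg-reduce}, the argument so far applies to the auxiliary join, because $\beta \ge \kappa$. The set $C$, less its fixed attributes, stays guarded throughout that run. Hence the results on any one machine have only $\tO(L)$ distinct projections on $C$, and these can be sorted within the load bound.

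The recursion has constant depth. The initial call uses $\tO(p)$ machines, which $p$ machines simulate at a polylogarithmic cost in load. This proves Theorem~\ref{thm:upper}.

\section{Tools for the Lower Bounds} \label{sec:tools}

Take a grounded $S$ that attains $\alpha$ or $\lambda$. An input for $(G[S], Y \cap S)$ yields one for $(G,Y)$: make the attributes outside $S$ constant, and for each $e \in E$ project on $e \cap S$ a relation whose hyperedge contains $e \cap S$. This preserves the answers and multiplies the size by $O(1)$. Our proofs use only the number of bits that a machine sees, so they are unaffected by the conversion.

We therefore assume that {\em $G$ is clean and $V$ is grounded}. Let $s = |E|$. If $s = 1$, the exponent is 1 and the initial share gives the bound. So let $s \ge 2$, and let $m$ be sufficiently large.

\subsection{What a Machine Knows} \label{sec:pieces}

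Our random inputs are generated by independent biased {\em coins} $\xi = (\xi_{\bm{t}})$, where $\xi_{\bm{t}} \in \{0,1\}$ tells whether a tuple $\bm{t}$ is present. We identify a coin with its tuple. The following is the density-restoring partition of \cite{gpw17}, stated for biased coins.

\begin{lemma} \label{lmm:pieces}
Let $r > 1$. Every event can be partitioned into {\em pieces} $P$, each with a set $A_P$ of {\em fixed} coins that are constant on $P$, such that:
\begin{enumerate}
\item[(i)] $\Pr[\xi_J = z \mid P] \le r^{|J|} \Pr[\xi_J = z]$ for every set $J$ of coins outside $A_P$ and every outcome $z$;
\item[(ii)] for every $a$, the pieces with $|A_P| > a$ have total probability at most $r^{-a}$.
\end{enumerate}
\end{lemma}

Consider an algorithm with load at most $L$, where $L \ge \sqrt{m}$, and fix its random bits. The {\em view} of a machine is everything it receives, including its initial share. In successful runs, a machine has at most $2^B$ possible views, for some $B = \Theta(L \log m)$. For each machine and each view, apply Lemma~\ref{lmm:pieces} to the event that the run succeeds and the machine has that view.

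The pieces of one machine partition the event of success. Throughout a piece $P$, the machine reports the same set $O_P$. Call $P$ {\em small} if $|A_P| \le 2B/\log_2 r$. By (ii), the pieces that are not small have total probability, summed over all machines, at most
\begin{equation} \label{eqn:big}
 p \cdot 2^B \cdot 2^{-2B} \le 2^{-\sqrt{m}}.
\end{equation}

\subsection{Flag Relations} \label{sec:flags}

We need a relation whose attributes share most of their information, but still look independent to sets of density about $1/p$. Flags of subspaces, a standard example of high-dimensional expansion (see \cite{dd19}), provide one.

Let $X \subseteq V$ be a set that is not guarded. Call a hyperedge $g$ {\em pure} if $g \subseteq X$, and {\em mixed} otherwise. Set $z_g = 1$ for pure $g$, $z_g = 2$ for mixed $g$, and $Z = \sum_g z_g$. Number the attributes of $X$ from 1 to $|X|$. Let $d$ be a large integer and $q$ a prime. A {\em flag} is a chain of subspaces of $\mathbb{F}_q^{2d}$ with dimensions $d+1, \dots, d+|X|$.

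Each hyperedge $g$ owns $M_g$ uniformly random flags, all independent. The $i$-th attribute takes as its value the list of the $(d+i)$-dimensional members of all flags whose owner does {\em not} contain that attribute. The {\em flag relation} $\F$ is the set of tuples over $X$ that can arise. By symmetry, the random tuple $\bm{o}$ is uniform on $\F$, and $\bm{o}[U]$ is uniform on $\F[U]$. We write $\mu$ for the uniform measure on $\F$.

\begin{lemma} \label{lmm:sizes}
For each large $d$, there are positive integers $M_g$, $\Gamma \ge d^2$, and $H$, and integers $h(U)$ for $U \subseteq X$, all independent of $q$, such that $q^{h(U)} \le |\F[U]| = O(q^{h(U)})$, and $h(e) = H$ for every pure $e$. Moreover, as $d \to \infty$,
\[
 \frac{M_g d^2}{\Gamma} \to z_g, \qquad
 \frac{h(U)}{\Gamma} \to \sum_{g \,:\, U \not\subseteq g} z_g, \qquad
 \frac{H}{\Gamma} \to Z - 1.
\]
The flags of $g$, and likewise their members of any one dimension, have $\Theta(q^j)$ possible outcomes, and at least $q^j$, for an integer $j$ with $j/\Gamma \to z_g$.
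\end{lemma}

We will fix $d$ as a large constant depending on the query, and then let $q = m^{\Theta(1)}$ grow. Every value thus takes $O(1)$ words. Set $N = q^H$. The next lemma is an approximate form of Finner's inequality for product measures \cite{f92}. Its proof shows that $\mu$ is an $\varepsilon$-product measure in the sense of Gur, Lifshitz, and Liu \cite{gll22}.

\begin{lemma} \label{lmm:box}
Let $\tau = \tau(V,X)$ and $0 < \zeta < 1$. If $\mathcal{O} \subseteq \F$ satisfies $|\mathcal{O}[e \cap X]| \le \zeta \, |\F[e \cap X]|$ for all $e \in E$, then $\mu(\mathcal{O}) \le O(\zeta^\tau) + q^{-1/2}$. Here $\zeta^\infty = 0$.
\end{lemma}

\section{A Lower Bound When Duplicates Are Allowed} \label{sec:alpha}

This section proves Theorem~\ref{thm:alpha}. Let $\tau = \tau(V,V)$. Use the flag relation with $X = V$, so that every hyperedge is pure.

\subsection{The Input}

The {\em potential} tuples of $R(e)$ are those of $\F[e]$. A {\em potential witness} is a tuple in the join of the relations $\F[e]$; it need not belong to $\F$.

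A tuple over $Y$ has at most $q^D$ potential witnesses, where $D = 2d|V|^2 \sum_g M_g$. Indeed, fix a flag, owned by $g$. As $V$ is grounded, every attribute outside $g$ is connected to an output attribute by a path avoiding $g$. In a potential witness, consecutive attributes on the path hold nested subspaces for this flag, and their dimensions differ by at most $|V|$. Given one of the two subspaces, there are at most $q^{2d|V|}$ choices for the other. Multiplying over attributes and flags gives the bound.

Set $\delta = q^{-D-2}$ and $\eta = \delta^s/q$. By Lemma~\ref{lmm:sizes}, $D/\Gamma \to 0$. Also, the union of two distinct hyperedges is not guarded. We can therefore fix $d$ so that
\begin{equation} \label{eqn:gap}
 N \ge \eta^{-3s} \qquad \text{and} \qquad |\F[e]| \,/\, |\F[e \cup g]| = O(\eta^{3s}) \ \text{ for all } e \ne g.
\end{equation}
Make each potential tuple present independently with probability $\delta$. Choose the prime $q$ so that the expected input size is $\Theta(m)$ and at most $m/2$. Then $\delta N = \Theta(m)$, and the size exceeds $m$ with probability $e^{-\Omega(m)}$.

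For a set $A$ of potential tuples, let $\F_A$ be the set of $\bm{o} \in \F$ whose $s$ projections all lie in $A$. The next lemma says that Lemma~\ref{lmm:box} survives the thinning. It is a transference statement in the spirit of \cite{bhhs11,cg16}.

\begin{lemma} \label{lmm:thin}
With probability at least $1 - e^{-q}$, the following holds. For every positive integer $a \le \delta N/2$, every set $A$ of at most $a$ present tuples satisfies
$\mu(\F_A) \le \delta^s \cdot O\big( (a/(\delta N))^\tau + q^{-1/2} \big)$.
\end{lemma}

\subsection{Analysis}

Suppose that an algorithm has load at most $L = \varepsilon m/p^{1/\tau}$, for a small constant $\varepsilon > 0$. Let $\mathcal{U}$ be the random set of tuples $\bm{o} \in \F$ that are the only witness of $\bm{o}[Y]$. A given $\bm{o}$ is a witness with probability $\delta^s$, and any other potential witness needs at least one more tuple. Hence $\E[\mu(\mathcal{U})] \ge \delta^s (1 - q^D \delta)$. By averaging, we can fix the algorithm's random bits so that
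\begin{equation} \label{eqn:unique}
 \E[\mu(\mathcal{U}) \cdot \mathbf{1}_{\text{success}}] \ge \delta^s/2.
\end{equation}

Form the pieces with $r = q$. A small piece has $O(L)$ fixed coins. Let $A^+_P$ be the set of fixed tuples that are present on $P$.

{\em Every tuple of $O_P$ has a witness whose projections all lie in $A^+_P$.} If not, each of its potential witnesses needs a tuple that is either fixed as absent or not fixed. By Lemma~\ref{lmm:pieces}(i), the reported tuple is then an answer with conditional probability at most $q^D \cdot q\delta < 1$. This is impossible, since the algorithm succeeds throughout $P$.

Now take a successful input that satisfies Lemma~\ref{lmm:thin} and lies in a small piece for every machine. For each $\bm{o} \in \mathcal{U}$, some machine reports $\bm{o}[Y]$. By uniqueness of the witness, $\bm{o} \in \F_{A^+_P}$ for that machine's piece $P$. Therefore
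\[
 \mu(\mathcal{U}) \le p \, \delta^s \cdot O\big( (L/m)^\tau + q^{-1/2} \big) \le \delta^s/4,
\]
if $\varepsilon$ and $c_0$ are small enough. The other successful inputs have probability at most $e^{-q} + 2^{-\sqrt{m}} = o(\delta^s)$. This contradicts \eqref{eqn:unique} and proves Theorem~\ref{thm:alpha}.

\section{A Lower Bound for Duplicate-Free Algorithms} \label{sec:lambda}

This section proves Theorem~\ref{thm:lambda}. Let $\tau = \tau(V,Y)$. The set $Y$ is not guarded: if $Y \subseteq g$, an attribute outside $g$ could not reach $Y$ while avoiding $g$. We may thus use the flag relation with $X = Y$.

Let $w$ be a large integer depending only on $s$, and in this section let $\eta = 1/(16 \, w!)$. Let $k = \lceil c_1 \log_2 (2p) \rceil$, where the constant $c_1 \ge w/\eta$ is large in terms of $s$ and $\eta$.

\subsection{The Input}

\noindent{\bf Paths and Keys.} Fix a mixed hyperedge $e$. Let $\mathcal{G}_e$ be the set of hyperedges that contain $e \cap Y$; it includes $e$. For each $g \in \mathcal{G}_e$, choose a non-output attribute $b \in e$, with $b \notin g$ unless $g = e$. Cleanness makes this possible. Since $g \setminus \{b\}$ is guarded, some path from $b$ to an output attribute avoids it. Let $x_{e,g}$ be the first output attribute on the path, and $\Pi_{e,g}$ the set of attributes before it. Then
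\begin{equation} \label{eqn:paths}
 x_{e,g} \notin g, \qquad \Pi_{e,g} \cap e \ne \emptyset, \qquad \Pi_{e,g} \cap g = \emptyset \ \text{ if } g \ne e.
\end{equation}
For $\bm{o} \in \F$, let $\sigma_{e,g}(\bm{o})$ be the part of the value of $x_{e,g}$ that comes from the flags of $g$. The tuple $\bm{o}[e \cap Y]$ uses only flags with owners outside $\mathcal{G}_e$. Hence this tuple and the variables $\sigma_{e,g}(\bm{o})$, $g \in \mathcal{G}_e$, are mutually independent.

Let $\ell_e = H - h(e \cap Y)$. By Lemma~\ref{lmm:sizes}, $\ell_e/\Gamma$ tends to $\big(\sum_{g \in \mathcal{G}_e} z_g\big) - 1$, which is at least 1 because $z_e = 2$. For large $d$, we therefore have $\ell_e \ge 1$, and we can write $\ell_e = \sum_{g \in \mathcal{G}_e} \ell_{e,g}$ with integers $\ell_{e,g} \ge 0$ such that $\sigma_{e,g}$ has at least $q^{\ell_{e,g}+1}$ outcomes.

For each $i \in [k]$, a function $\psi_{e,g,i}$ will hash $\sigma_{e,g}(\bm{o})$ into $[q^{\ell_{e,g}}]$. The list of these hash values over $g \in \mathcal{G}_e$ is the {\em key} $\psi_{e,i}(\bm{o})$. There are $q^{\ell_e}$ possible keys.

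\begin{lemma} \label{lmm:keys}
The hash functions can be chosen so that, for every $\bm{y} \in \F[e \cap Y]$ and all sets $I_1,\dots,I_k$ of keys,
\[
 \Pr\big[\psi_{e,i}(\bm{o}) \in I_i \text{ for all } i \ \big|\ \bm{o}[e \cap Y] = \bm{y}\big] \le \prod_{i=1}^k \frac{|I_i|}{q^{\ell_e}} + s\sqrt{k/q}.
\]
\end{lemma}

\head{Relations.} Divide the hyperedges into {\em classes}. Each pure hyperedge forms its own class. For each component $K$ of $V \setminus Y$, the hyperedges meeting $K$ form a class.

For a pure $e$, each tuple of $\F[e]$ is a coin, present with probability $1/2$.

Consider a component $K$, a hyperedge $e$ in its class, and $i \in [k]$. Extend each $\bm{o} \in \F$ to a tuple $\bm{u}_{e,i}(\bm{o})$ over $Y \cup K$ as follows. The value of $b \in K$ consists of the {\em tag} $(e,i)$ and the hash values $\psi_{e,g,i}(\sigma_{e,g}(\bm{o}))$ for all $g$ with $b \in \Pi_{e,g}$. For each hyperedge $e'$ in the class, the distinct tuples $\bm{u}_{e,i}(\bm{o})[e']$ are potential tuples of $R(e')$.
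\begin{itemize}
\item If $e' = e$, each of them is a coin, present with probability $1/k$. By \eqref{eqn:paths}, such a coin is identified by the triple $(\bm{o}[e \cap Y], i, \psi_{e,i}(\bm{o}))$. There are $O(N)$ of them for each tag.
\item If $e' \ne e$, they are always present. By \eqref{eqn:paths}, they do not depend on the flags of $e'$. Since $z_{e'} = 2$, the other flags have $O(q^j)$ outcomes with $j/\Gamma \to Z-2$. For large $d$, there are again $O(N)$ tuples for each tag.
\end{itemize}
The input has size $O(kN)$. Choose $q$ so that the size is at most $m$ and $N = \Omega(m/k)$.

\head{Answers.} Fix $\bm{o} \in \F$. Its only extensions to $K$ that are consistent with the potential tuples are the $\bm{u}_{e,i}(\bm{o})$. Indeed, adjacent attributes of $K$ must carry the same tag, so all of $K$ carries one tag $(e,i)$. The hash value for $g$ must then agree along $\Pi_{e,g}$, and at the end of that path it is dictated by the value of $x_{e,g}$.

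Define the {\em block} of $\bm{o}$ at $e$ as the single coin $\bm{o}[e]$ if $e$ is pure, and as the $k$ coins $\bm{u}_{e,i}(\bm{o})[e]$, $i \in [k]$, if $e$ is mixed. Let $W_e$ count the present coins in this block. We have shown that the indicator of $\bm{o}$ being an answer is
\begin{equation} \label{eqn:answer}
 f_{\bm{o}} = \prod_{\text{classes } \mathcal{C}} \Big( 1 - \prod_{e \in \mathcal{C}} \mathbf{1}[W_e = 0] \Big).
\end{equation}

Say that a set $A$ of coins is {\em informed} about $\bm{o}$ if it contains at least an $\eta$ fraction of every block of $\bm{o}$.

\begin{lemma} \label{lmm:informed}
There are constants $\varepsilon, c_0 > 0$ such that, if $p \le m^{c_0}$ and $|A| \le \varepsilon N/p^{1/\tau}$, then $A$ is informed about at most an $\eta/p$ fraction of $\F$.
\end{lemma}

\begin{proof}
For a pure $e$, call $\bm{y} \in \F[e]$ {\em rich} if it is in $A$. For a mixed $e$, call $\bm{y} \in \F[e \cap Y]$ rich if at least $\eta k q^{\ell_e}/2$ coins of $R(e)$ extending $\bm{y}$ are in $A$. In both cases, the rich tuples form an $O(|A|/N)$ fraction of $\F[e \cap Y]$. By Lemma~\ref{lmm:box}, for small $\varepsilon$, the tuples $\bm{o}$ that are rich at every $e$ have measure at most $\eta/(2p) + q^{-1/2}$.

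Any other $\bm{o}$ about which $A$ is informed has a non-rich projection $\bm{y}$ at some mixed $e$. Condition on this $\bm{y}$. If the $k$ keys were independent and uniform, the expected number of corresponding coins in $A$ would be below $\eta k/2$. By Hoeffding's inequality, the number would reach $\eta k$ with probability at most $\exp(-\eta^2 k/2)$. Apply Lemma~\ref{lmm:keys} to each of the at most $2^k$ patterns of membership in $A$. The true probability is then at most $\exp(-\eta^2 k/2) + 2^k s \sqrt{k/q}$.

A large $c_1$ makes $s \exp(-\eta^2 k/2) \le \eta/(4p)$. Since $2^k = (2p)^{O(1)}$, a small $c_0$ then makes the terms involving $q$ sum to at most $\eta/(4p)$.
\end{proof}

\subsection{Analysis}

Suppose that a duplicate-free algorithm has load at most $L = \varepsilon' m/(p^{1/\tau} \log^3 m)$, for a small constant $\varepsilon' > 0$. Fix its random bits so that it succeeds on our input with probability at least $2/3$. Form the pieces with $r = (1+\eta)^{1/(sk)}$. A small piece has $O(kL \log m)$ fixed coins. As $k = O(\log m)$, Lemma~\ref{lmm:informed} applies to it.

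A tuple $\bm{o}$ has at most $sk$ coins in its blocks. By Lemma~\ref{lmm:pieces}(i), their distribution on a piece $P$ is within total variation distance $\eta$ of the {\em ideal distribution}. In the latter, the fixed coins keep their values, and the others are independent with their original biases.

\head{A Test Function.} Let $\theta_e = \Pr[W_e = 0]$, which lies in $[1/4,1/2]$. Define
\[
 \chi_{\bm{o}} = \prod_{e \in E} \big( \mathbf{1}[W_e = 0] - \theta_e \big), \qquad\qquad
 \Psi = \sum_{\bm{o} \in \F} \mu(\bm{o}) f_{\bm{o}} \chi_{\bm{o}}.
\]
Note that $|\chi_{\bm{o}}| \le 1$. The blocks of $\bm{o}$ are independent, so \eqref{eqn:answer} gives
\[
 \E[f_{\bm{o}} \chi_{\bm{o}}] = \prod_{\mathcal{C}} \Big( - \prod_{e \in \mathcal{C}} \theta_e (1-\theta_e) \Big)
\]
for every $\bm{o}$. Hence $|\E[\Psi]| \ge (3/16)^s$.

The variance of $\Psi$ is at most the probability that two independent samples from $\F$ share a coin. That probability is at most $1/N$ at a pure hyperedge. At a mixed one, it is at most $k(q^{-1} + s\sqrt{k/q})$ by Lemma~\ref{lmm:keys}. The variance is thus $o(1)$, and
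\begin{equation} \label{eqn:test}
 \big| \E[\Psi \cdot \mathbf{1}_{\text{success}}] \big| \ge \tfrac{1}{2} (3/16)^s.
\end{equation}

\head{Using Duplicate-Freeness.} Fix $\bm{o}$, and consider the pieces $P$, over all machines, with $\bm{o} \in O_P$. Because there are no duplicates, these pieces are {\em disjoint}. Their union is the event that the run succeeds and $\bm{o}$ is an answer. Therefore
\begin{equation} \label{eqn:sum}
 \E[\Psi \cdot \mathbf{1}_{\text{success}}] = \sum_{(\bm{o},P) \,:\, \bm{o} \in \F \cap O_P} \mu(\bm{o}) \Pr[P] \cdot \E[\chi_{\bm{o}} \mid P].
\end{equation}
Call $\mu(\bm{o}) \Pr[P]$ the {\em weight} of the pair $(\bm{o},P)$. The weights sum to at most 1. Call a block of $\bm{o}$ {\em open} if less than an $\eta$ fraction of it is fixed in $P$. Each pair falls into at least one of three cases, and we count it in the first that applies.

\head{Case 1: No Block Is Open.} Then $A_P$ is informed about $\bm{o}$. The probabilities of all pieces sum to at most $p$. By Lemma~\ref{lmm:informed} and \eqref{eqn:big}, these pairs have weight at most $\eta + o(1)$.

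\head{Case 2: Some Open Block Has No Coin Fixed as Present.} Let this block be at $e$. Under the ideal distribution, $\Pr[W_e = 0]$ differs from $\theta_e$ by at most $\eta$. Indeed, if $e$ is pure, its coin is not fixed. If $e$ is mixed and $j < \eta k$ coins are fixed, the difference is $(1-1/k)^{k-j} - (1-1/k)^k \le j/k$. The blocks are independent under the ideal distribution, so $\chi_{\bm{o}}$ has mean at most $\eta$ in absolute value there. Hence $|\E[\chi_{\bm{o}} \mid P]| \le 3\eta$.

\head{Case 3: Some Open Block Has a Coin Fixed as Present.} Let this block be at $e$, which must be mixed. It has $k' > (1-\eta)k$ coins that are not fixed. Under the ideal distribution, exactly $w-1$ of them are present with probability at least
\[
 \binom{k'}{w-1} k^{-(w-1)} (1-1/k)^k \ge \frac{(1-2\eta)^w}{4\,(w-1)!},
\]
where we used $k \ge w/\eta$. Subtracting the error $\eta = 1/(16\,w!)$ gives
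\[
 \Pr[W_e \ge w \mid P] \ge \frac{1}{8\,(w-1)!}.
\]
Without conditioning, however, $\Pr[W_e \ge w] \le \binom{k}{w} k^{-w} \le 1/w!$. For fixed $\bm{o}$ and $e$, the pieces concerned are disjoint, so their total probability is at most $8/w$. The pairs of this case thus have weight at most $8s/w$.

\vspace{3mm}

The three cases bound the absolute value of \eqref{eqn:sum} by $4\eta + 8s/w + o(1)$. For large $w$, this contradicts \eqref{eqn:test}. Theorem~\ref{thm:lambda} follows.

\begin{thebibliography}{99}
\small
\bibitem{au11} F.~Afrati and J.~Ullman. Optimizing multiway joins in a map-reduce environment. {\em IEEE TKDE}, 2011.
\bibitem{bdg07} G.~Bagan, A.~Durand, and E.~Grandjean. On acyclic conjunctive queries and constant delay enumeration. In {\em CSL}, 2007.
\bibitem{bhhs11} B.~Barak, M.~Hardt, T.~Holenstein, and D.~Steurer. Subsampling mathematical relaxations and average-case complexity. In {\em SODA}, 2011.
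\bibitem{bks14} P.~Beame, P.~Koutris, and D.~Suciu. Skew in parallel query processing. In {\em PODS}, 2014.
\bibitem{cg16} D.~Conlon and W.~T.~Gowers. Combinatorial theorems in sparse random sets. {\em Annals of Mathematics}, 2016.
\bibitem{cdgs18} S.~Coretti, Y.~Dodis, S.~Guo, and J.~Steinberger. Random oracles and non-uniformity. In {\em EUROCRYPT}, 2018.
\bibitem{dd19} Y.~Dikstein and I.~Dinur. Agreement testing theorems on layered set systems. In {\em FOCS}, 2019.
\bibitem{f92} H.~Finner. A generalization of H\"older's inequality and some probability inequalities. {\em Annals of Probability}, 1992.
\bibitem{ffk26} S.~Frisk, A.~Fan, and P.~Koutris. $\kappa$-Join: Combining vertex covers for parallel joins. arXiv:2603.10177, 2026.
\bibitem{g99} M.~Goodrich. Communication-efficient parallel sorting. {\em SIAM J. Comput.}, 1999.
\bibitem{glmwz16} M.~G\"o\"os, S.~Lovett, R.~Meka, T.~Watson, and D.~Zuckerman. Rectangles are nonnegative juntas. {\em SIAM J. Comput.}, 2016.
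\bibitem{gpw17} M.~G\"o\"os, T.~Pitassi, and T.~Watson. Query-to-communication lifting for BPP. In {\em FOCS}, 2017.
\bibitem{gll22} T.~Gur, N.~Lifshitz, and S.~Liu. Hypercontractivity on high dimensional expanders. In {\em STOC}, 2022. arXiv:2111.09375.
\bibitem{h21} X.~Hu. Cover or pack: New upper and lower bounds for massively parallel joins. In {\em PODS}, 2021.
\bibitem{ht24} X.~Hu and Y.~Tao. Parallel acyclic joins: Optimal algorithms and cyclicity separation. {\em JACM}, 2024.
\bibitem{hy19} X.~Hu and K.~Yi. Instance and output optimal parallel algorithms for acyclic joins. In {\em PODS}, 2019.
\bibitem{hy20} X.~Hu and K.~Yi. Parallel algorithms for sparse matrix multiplication and join-aggregate queries. In {\em PODS}, 2020.
\bibitem{hyt19} X.~Hu, K.~Yi, and Y.~Tao. Output-optimal massively parallel algorithms for similarity joins. {\em ACM TODS}, 2019.
\bibitem{kbs16} P.~Koutris, P.~Beame, and D.~Suciu. Worst-case optimal algorithms for parallel query processing. In {\em ICDT}, 2016.
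\bibitem{t22} Y.~Tao. Parallel acyclic joins with canonical edge covers. arXiv:2201.03832, 2022.
\end{thebibliography}

\appendix
\section*{Appendix}

\section{Proof of Lemma~\ref{lmm:exclusive}}

There are a hyperedge $e$ of $G[S]$, a set $C \subseteq e$, and a component $K$ of $S \setminus C$ without output attributes. Root a hyperedge tree of $G[S]$ at $e$, and let $g$ be a deepest node meeting $K$. If $g = e$, every attribute of $K$ is exclusive.

Otherwise, by cleanness, $g$ has an attribute $x$ that is absent from its parent. This $x$ occurs only in the subtree of $g$, so $x \notin C$. As $g$ meets $K$, we get $x \in K$. By the choice of $g$, no deeper node contains $x$. Hence $x$ is exclusive.

\section{Proof of Lemma~\ref{lmm:path}}

Let $S$ be the attribute set of a long free path. The hyperedges of $G[S]$ are its consecutive pairs. After a guarded set is removed, each remaining component contains an end of the path, so $S$ is grounded. Some consecutive pair misses $Y$, and hence $\lambda = \infty$.

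Conversely, let $S$ be grounded, and let $e$ be a hyperedge of $G[S]$ that misses $Y$. Root a hyperedge tree of $G[S]$ at $e$. No $b \in e$ is exclusive, since removing $e \setminus \{b\}$ would isolate it. So every attribute of $e$ occurs in a child of $e$. Choose a child $g_1$ with $g_1 \cap e$ maximal, an attribute $b_2 \in e \setminus g_1$, and a child $g_2$ containing $b_2$. By maximality, there is a $b_1 \in (g_1 \cap e) \setminus g_2$.

For $i = 1,2$, let $K_i$ be the component of $S \setminus e$ that contains the non-empty set $g_i \setminus e$. It has an output attribute and a neighbor of $b_i$. Its attributes occur only in the subtree of $g_i$, where $b_{3-i}$ does not occur. Take a shortest path from $b_i$ to $Y$ inside $K_i \cup \{b_i\}$. The only adjacent pair across the two paths is $b_1,b_2$. Together they form a long free path.

\section{Proof of Lemma~\ref{lmm:pieces}}

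Let $\mathcal{E}$ be the part of the event not yet assigned to a piece. While it is non-empty, choose a largest set $A$ of coins that has an outcome $y$ with
\[
 \Pr[\xi_A = y \mid \mathcal{E}] \ge r^{|A|} \Pr[\xi_A = y].
\]
The empty set always qualifies. Remove the piece $P = \mathcal{E} \cap \{\xi_A = y\}$, and set $A_P = A$. If (i) failed for some $J$ and $z$, the larger set $A \cup J$ would qualify too.

The displayed inequality implies $\Pr[\mathcal{E}] \le r^{-|A|}$. Thus, the first time that $|A| > a$, the current piece and all later ones have total probability at most $r^{-a}$. This proves (ii).

\section{Proof of Lemma~\ref{lmm:sizes}}

An $n$-dimensional space over $\mathbb{F}_q$ has between $q^{i(n-i)}$ and $4q^{i(n-i)}$ subspaces of dimension $i$. Let $d_1 < \dots < d_j$ be the dimensions assigned to the attributes of $U \subseteq X$, and put $d_{j+1} = 2d$. The number of chains with these dimensions is then between $q^{\fl(U)}$ and $4^j q^{\fl(U)}$, where $\fl(U) = \sum_{i \le j} d_i (d_{i+1} - d_i)$. We have $\fl(\emptyset) = 0$, and $\fl(U) = d^2 + O(d)$ otherwise. The bounds on $|\F[U]|$ therefore hold with $h(U) = \sum_g M_g \, \fl(U \setminus g)$.

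We first choose rational multiplicities $m_g$ and a target $H_0$. Set $m_g = 2$ for mixed $g$. If there are at least two pure hyperedges, set $H_0 = (Z-1)d^2$ and solve
\[
 \sum_g m_g \, \fl(e \setminus g)/d^2 = Z - 1 \qquad (e \text{ pure})
\]
for the remaining $m_g$. By cleanness, $e \setminus g$ is empty only for $g = e$. As $d \to \infty$, the matrix of the system thus tends to the matrix with zeros on the diagonal and ones elsewhere. That matrix is invertible, and the limiting solution is all ones. For large $d$, the solution is therefore positive and rational, and $m_g \to 1$.

If there is at most one pure hyperedge, set $m_g = z_g$ for all $g$. Let $H_0 = \sum_g m_g \, \fl(e \setminus g)$ if a pure $e$ exists, and $H_0 = (Z-1)d^2$ otherwise.

Finally, let $M$ be a common denominator of the $m_g$. The choices $M_g = M m_g$, $H = M H_0$, and $\Gamma = M d^2$ satisfy all the claims.

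\section{Proof of Lemma~\ref{lmm:box}}

\noindent{\bf Nested Subspaces Are Weakly Correlated.} The {\em maximal correlation} of two random variables is the largest correlation between a real function of one and a real function of the other. It equals the second singular value of their conditional expectation operator.

Let $T_i$ be the inclusion matrix between the $i$-dimensional and the $(i+1)$-dimensional subspaces of $\mathbb{F}_q^n$, and let $\langle j \rangle = (q^j-1)/(q-1)$. Two distinct $i$-dimensional subspaces span dimension $i+1$ exactly when they meet in dimension $i-1$. Hence
\[
 T_i T_i^\top = T_{i-1}^\top T_{i-1} + (\langle n-i \rangle - \langle i \rangle) I.
\]
By induction on $i$, the eigenvalues of $T_i T_i^\top$ on vectors orthogonal to the constants are at most $\sum_{j=1}^{i} \langle n-j \rangle \le 4q^{n-2}$. The top eigenvalue is $\langle n-i \rangle \langle i+1 \rangle \ge q^{n-1}$. So a uniform nested pair of dimensions $i$ and $i+1$ has maximal correlation at most $2/\sqrt{q}$. The same holds for any dimensions $i < j$, since the larger subspace can be sampled through one of dimension $i+1$.

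Now condition on $\bm{o}[U]$, and take distinct $x,y \in X \setminus U$. The flags remain independent. Consider a flag used by both $x$ and $y$. If a conditioned member lies between their two members, these two are independent. Otherwise, they form a uniform nested pair in a quotient space. Singular values multiply under tensor products, so the values of $x$ and $y$ have conditional maximal correlation at most $2/\sqrt{q}$.

\head{Approximate Supermodularity.} If $\tau = \infty$, some $e \cap X$ is empty, and the hypothesis forces $\mathcal{O} = \emptyset$. So assume $\tau < \infty$ and $\mu(\mathcal{O}) \ge q^{-1/2}$. Let $\nu$ be uniform on $\mathcal{O}$. Let $r_U \le \sqrt{q}$ be the density of its marginal on $U$ with respect to that of $\mu$. The relative entropy $\Delta(U) = \E_\nu[\ln r_U]$ is monotone in $U$, and $\Delta(\emptyset) = 0$.

Write $Ux$ for $U \cup \{x\}$. Given $\bm{o}[U]$, both $r_{Ux}$ and $r_{Uy}$ have mean $r_U$ and variance at most $\sqrt{q} \, r_U$ under $\mu$. The correlation bound gives $\E_\mu[r_{Ux} r_{Uy} \mid \bm{o}[U]] \le r_U^2 + 2r_U$. By Jensen's inequality, with $0/0 = 0$,
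\[
 \Delta(Ux) + \Delta(Uy) - \Delta(U) - \Delta(Uxy)
 \le \ln \E_\nu \frac{r_{Ux} r_{Uy}}{r_U r_{Uxy}}
 \le \ln \E_\mu \frac{r_{Ux} r_{Uy}}{r_U} \le \ln 3.
\]
In other words, adding an attribute to $U$ lowers the increment $\Delta(Ux) - \Delta(U)$ by at most $\ln 3$.

Order $X$, and let $\gamma_x \ge 0$ be the increment of $\Delta$ when $x$ is added to the set of all its predecessors. Telescoping gives $\Delta(U) \le \sum_{x \in U} \gamma_x + O(1)$ for every $U$. By linear programming duality, there are $u_e \ge 0$ with $\sum_e u_e = \tau$ and $\sum_{e \ni x} u_e \le 1$ for all $x \in X$. The hypothesis gives $\Delta(e \cap X) \ge \ln(1/\zeta)$. Therefore
\[
 \tau \ln(1/\zeta) \le \sum_e u_e \Delta(e \cap X) \le \sum_{x \in X} \gamma_x + O(1) = \ln (1/\mu(\mathcal{O})) + O(1).
\]

\section{Proof of Lemma~\ref{lmm:thin}}

Fix a hyperedge $e$. Any sets $A_g \subseteq \F[g]$, for $g \ne e$, define a {\em profile} on $\F[e]$:
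\[
 \varphi(\bm{t}) = \Pr\big[\bm{o}[g] \in A_g \text{ for all } g \ne e \ \big|\ \bm{o}[e] = \bm{t}\big].
\]
The family of all profiles does not depend on the coins.

\head{Profiles Have Short Descriptions.} Keep each element of each $A_g$ independently with probability $\eta^3$. Let $\tilde\varphi$ be the profile of the samples, multiplied by $\eta^{-3(s-1)}$. Then $\tilde\varphi(\bm{t})$ has mean $\varphi(\bm{t})$. By \eqref{eqn:gap}, two independent extensions of $\bm{t}$ in $\F$ agree on another hyperedge with probability $O(\eta^{3s})$. Only such pairs contribute to the variance, which is therefore at most $\eta^{-3(s-1)} \cdot O(\eta^{3s}) = O(\eta^3)$.

By Markov's inequality, some outcome keeps $O(\eta^3 N)$ elements and has average error $\E_{\bm{t}} |\tilde\varphi - \varphi| \le \eta/3$. Truncating $\tilde\varphi$ at 1 does not increase the error. Thus a fixed family of $\exp(O(\eta^3 N \log N))$ functions into $[0,1]$ approximates every profile with average error at most $\eta/3$.

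\head{A Uniform Deviation Bound.} Write $x^+ = \max\{x,0\}$. We claim that, with probability at least $1 - e^{-q}$, every $e$, every profile $\varphi$, and every $\theta \in [0,1]$ satisfy
\begin{equation} \label{eqn:dev}
 \sum_{\bm{t} \in \F[e]} (\xi_{\bm{t}} - \delta)(\varphi(\bm{t}) - \theta)^+ \le \eta \, |\F[e]|.
\end{equation}
It suffices to prove this with $\eta/3$ in place of $\eta$, for the approximating functions and for multiples $\theta$ of $\eta/3$. By Hoeffding's inequality, each such statement fails with probability $\exp(-\Omega(\eta^2 N))$. Since $\eta \log N = o(1)$ and $\eta^2 N \ge q^2$, a union bound proves the claim.

\head{Replacing the Sets One at a Time.} Assume \eqref{eqn:dev}. Let $A_e$ consist of at most $a$ present tuples of $R(e)$, and let the other sets $A_g$ be arbitrary, with profile $\varphi$. Let $A^*_e$ consist of the $a/\delta$ potential tuples with the largest values of $\varphi$, and let $\theta$ be the smallest of those values. Then
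\[
 \sum_{\bm{t} \in A_e} \varphi(\bm{t})
 \le \theta a + \sum_{\bm{t}} \xi_{\bm{t}} (\varphi(\bm{t}) - \theta)^+
 \le \delta \sum_{\bm{t} \in A^*_e} \varphi(\bm{t}) + \eta \, |\F[e]|.
\]
Dividing by $|\F[e]|$ gives $\mu(\F_A) \le \delta \, \mu(\F_{A'}) + \eta$, where $A'$ is obtained from $A = \bigcup_g A_g$ by replacing $A_e$ with $A^*_e$.

Start from the set $A$ of the lemma and make this replacement for each hyperedge in turn. We obtain a set $A^*$, with $a/\delta$ potential tuples in each relation, such that $\mu(\F_A) \le \delta^s \mu(\F_{A^*}) + s\eta$. Apply Lemma~\ref{lmm:box} to $\F_{A^*}$ with $\zeta = a/(\delta N)$. Since $\eta = \delta^s/q$, the lemma follows.

\end{document}
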